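# A Short Convergence Proof for Alternating Mapping and Routing with Differentiable Link Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Narayana, Jiang, Rexford and Chiang state that a geo-replicated service reaches a global optimum by alternately optimizing its request mapping and its response routing. We prove this from three inequalities, for all convex, continuously differentiable link penalties, when routes that carry no traffic are chosen by marginal cost. From any start and under any tie-breaking, the objective tends to its optimum and the decisions approach the set of optimal solutions. The proof uses no multipliers and no analysis of equilibria.**

The differentiability assumption cannot be dropped. With the piecewise-linear penalty named in the original paper, the statement is false on a three-link network. For convex, nondecreasing piecewise-linear penalties, our argument recovers the exact optimum if the algorithm smooths them by a vanishing amount.

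## I. Introduction

An online service with several data centers makes two decisions about its traffic. *Mapping* divides each client's requests among the data centers, and *routing* divides each data center's responses among its outgoing links. Separate systems often make these decisions. Narayana *et al.* [1] let the two systems take turns minimizing one objective, which combines price, latency and a congestion penalty $\Phi$. Their Theorem 1 states that this process converges to an optimal solution of the joint problem $\mathbf{GLOBAL}_\Phi$.

The joint problem is not convex, so the usual guarantees for alternating minimization do not give a global optimum. Our proof rests on one comparison. At the current marginal costs, the *optimal mapping with the current routing* is at least as cheap as the optimum itself. Mapping can therefore always make progress on its own. Our contributions are as follows.

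**Identifying what can be proved.** Read literally, with a piecewise-linear $\Phi$, the theorem of [1] is false. Every convex penalty shape with a kink at positive load fails on some network (§II).

**A short proof.** We prove convergence to the optimal set for every convex, continuously differentiable $\Phi$, under all the mapping policies of [1] (§III–IV). Strict convexity, Lipschitz derivatives and unique subproblem solutions are not needed.

**Guarantees for practical variants.** For differentiable penalties, the same inequalities cover the small fictitious demands of [1], and give an $O(1/t)$ rate if $\Phi'$ is Lipschitz. With vanishing smoothing, they give an $O(1/\sqrt t)$ rate for convex, nondecreasing piecewise-linear penalties (§V).

The main proof is in §IV-B and does not depend on §II or §V.

## II. Limits of Alternating Mapping & Routing

Consider one client with unit demand and no binding mapping policy. Data center 1 has links $a$ and $b$, and data center 2 has link $d$. Mapping sends a fraction $\alpha$ to data center 1, and routing puts a fraction $\beta$ of it on $a$. The three loads are $\alpha\beta$, $\alpha(1-\beta)$ and $1-\alpha$.

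In the objective of [1], a link $\ell$ with load $r$ contributes $p_\ell r+\Phi_\ell(r)/3$, where $p_\ell$ combines price and latency. Let $G(\alpha,\beta)$ be three times the objective. It is convex in each variable separately.

**A piecewise-linear penalty can trap the algorithm.** The standard traffic-engineering penalty [2] starts at zero and has slopes $1,3,10,70,500,5000$. Its breakpoints are at utilizations $\frac13,\frac23,\frac9{10},1,\frac{11}{10}$. Give links $(a,b,d)$ capacities $(\frac38,3,3)$ and coefficients $p=(\frac13,\frac43,2)$. Then

$$G(\alpha,\beta)=h(\alpha\beta)+5\alpha(1-\beta)+7(1-\alpha),$$

where $h(r)=r+\Phi_a(r)$. At $r=\frac14$, the function $h$ has value $\frac34$, left slope $4$ and right slope $11$.

At $(\frac12,\frac12)$, the left and right derivatives of $G$ are $-\frac12$ and $3$ in $\beta$, and $-\frac52$ and $1$ in $\alpha$. Each decision is thus the *unique* best response to the other. Started from the uniform mapping, the algorithm stays at this point forever, although

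$$G(\tfrac12,\tfrac12)=\tfrac{11}{2}>\tfrac92=G(1,\tfrac14).$$

Both data centers receive traffic and no ties occur. Hence neither a rule for idle routes nor a tie-breaking rule can help.

**Any kink can do the same.** Let $\Phi_\ell(r)=\mathrm{cap}_\ell\,\psi(r/\mathrm{cap}_\ell)$, where $\psi$ is convex and its slope jumps by $2\gamma>0$ at some $u>0$. Pick $u'>0$ at which $\psi$ is differentiable, and take capacities $(\frac1{4u},\frac1{4u'},\frac1{2u'})$. At $(\frac12,\frac12)$ the utilizations are $(u,u',u')$.

For a large $N$, choose positive $p_\ell$ so that the link slopes in $G$ at this point are $N\mp\gamma$ on $a$, $N$ on $b$, and $N+\frac\gamma4$ on $d$. The one-sided derivatives are then $\mp\frac\gamma2$ in $\beta$, and $-\frac{3\gamma}4$ and $\frac\gamma4$ in $\alpha$. The algorithm is trapped again, yet moving a little traffic from $d$ to $b$ lowers $G$.

**Ties can keep the decisions moving.** If all links have the same linear cost, every decision is optimal, and a solver may return $\alpha=0$ and $\alpha=1$ in turn. In general, convergence must therefore mean convergence to the *set* of optimal solutions.

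## III. Service & Optimization Models

### A. Service Model

**Network.** We use the model of [1]. Data center $i$ has a finite nonempty set of links $J_i$, and $|J|$ is the total number of links. Client $c$ has demand $\mathrm{vol}_c>0$; clients without demand can be deleted. Put $V=\sum_c\mathrm{vol}_c$ and $v_c=\mathrm{vol}_c/V$.

**Mapping decisions.** The set $\mathcal A$ consists of all $\alpha\ge0$ with $\sum_i\alpha_{ic}=1$ for each $c$, and with

$$\Big|\sum_c v_c\alpha_{ic}-w_i\Big|\le\varepsilon_i,\qquad \sum_c\mathrm{vol}_c\,\alpha_{ic}\le B_i$$

for each $i$. We assume that $\mathcal A$ is nonempty, and use only that it is compact and convex.

**Routing decisions.** The set $\mathcal B$ consists of all $\beta\ge0$ with $\sum_{j\in J_i}\beta_{ijc}=1$ for each pair $(i,c)$.

### B. Joint Optimization

Decisions $(\alpha,\beta)$ produce a *flow* $x=\alpha\circ\beta$ and link *loads* $r_{ij}(x)$, defined by

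$$x_{ijc}=v_c\,\alpha_{ic}\,\beta_{ijc},\qquad r_{ij}(x)=\sum_c x_{ijc}.$$

The entries of a flow are nonnegative and sum to one, so all loads lie in $[0,1]$.

Put $p_{ijc}=\mathrm{price}_{ij}+K\cdot\mathrm{perf}_{ijc}$ and $\varphi_{ij}(r)=\Phi_{ij}(Vr)/|J|$. The objective [1, eq. (2)] equals $f(\alpha\circ\beta)$, where

$$f(x)=\langle p,x\rangle+\sum_{ij}\varphi_{ij}\big(r_{ij}(x)\big).$$

The problem $\mathbf{GLOBAL}_\Phi$ is to minimize $f(\alpha\circ\beta)$ over $\mathcal A\times\mathcal B$. The penalties are convex and continuous, so $f$ is convex and the minimum $f^*$ is attained.

When the penalties are differentiable, the *marginal cost* of link $j$ for the pair $(i,c)$ is

$$\nabla f(x)_{ijc}=p_{ijc}+\varphi'_{ij}\big(r_{ij}(x)\big).$$

## IV. Convergence to the Global Optimum

### A. The Alternating Algorithm

Start from any $\alpha^0\in\mathcal A$. (Any other initialization reaches $\mathcal A$ after one mapping step.) Round $t=0,1,\dots$ has two steps.

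**ROUTING.** Choose $\beta^t\in\mathcal B$ minimizing $f(\alpha^t\circ\beta)$, such that each *idle* pair, meaning one with $\alpha^t_{ic}=0$, uses only links of least marginal cost in $J_i$.

**MAPPING.** Choose $\alpha^{t+1}\in\mathcal A$ minimizing $f(\alpha\circ\beta^t)$.

The rule for idle pairs can always be met, because their routes affect neither the flow nor the marginal costs. It is our exact formulation of the refinement in [1], which gives each idle pair an infinitesimal demand. The version with a positive demand $\delta$ is treated in §V.

### B. The Theorem and Its Proof

Write $x^t=\alpha^t\circ\beta^t$ and $e_t=f(x^t)-f^*\ge0$.

**Theorem 1.** *Let every $\Phi_{ij}$ be convex and continuously differentiable on $[0,V]$. For every start and every choice among ties, $e_t\to0$, and the distance from $(\alpha^t,\beta^t)$ to the set of optimal solutions of $\mathbf{GLOBAL}_\Phi$ tends to zero.*

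*Proof.* Let $x^*=\alpha^*\circ\beta^*$ be optimal. Fix $t$, and put

$$x=x^t,\qquad m=\nabla f(x),\qquad y=\alpha^*\circ\beta^t .$$

Under $\beta^t$, every pair uses only links of least marginal cost. Idle pairs do so by rule. Any other pair does so because otherwise moving a little of its traffic to a cheaper link would lower $f$.

The flows $y$ and $x^*$ give each pair the same total traffic $v_c\alpha^*_{ic}$, and $y$ puts it on the links that are cheapest under $m$. Together with the convexity of $f$, this gives

$$\langle m,y-x\rangle\le\langle m,x^*-x\rangle\le f(x^*)-f(x).\tag{1}$$

Fix $s\in(0,1]$. Let $\omega(s)$ be the largest change of any $\varphi'_{ij}$ over a subinterval of $[0,1]$ of length at most $s$. The mapping step could have chosen $(1-s)\alpha^t+s\alpha^*\in\mathcal A$, whose flow under $\beta^t$ is $x+s(y-x)$. On the segment from $x$ to this flow, each load changes by at most $s$, so each entry of $\nabla f$ changes by at most $\omega(s)$. Since $\|y-x\|_1\le2$, the mean value theorem and (1) give

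$$\begin{aligned}f(\alpha^{t+1}\circ\beta^t)&\le f(x)+s\langle m,y-x\rangle+2s\,\omega(s)\\&\le(1-s)f(x)+sf(x^*)+2s\,\omega(s).\end{aligned}\tag{2}$$

The next routing step cannot raise the objective, so

$$e_{t+1}\le(1-s)e_t+2s\,\omega(s).\tag{3}$$

By induction, $e_t\le(1-s)^te_0+2\omega(s)$. Uniform continuity gives $\omega(s)\to0$ as $s\to0$, and hence $e_t\to0$. Every limit point of $(\alpha^t,\beta^t)$ is therefore optimal. Since $\mathcal A\times\mathcal B$ is compact, the distance to the optimal set tends to zero. ∎

## V. Guarantees for Practical Variants

The first three results below keep the assumptions of Theorem 1.

**Convergence to a single flow for almost all costs.** If the optimal flow $x^*$ is unique, Theorem 1 gives $x^t\to x^*$. Then $\alpha^t_{ic}=\sum_jx^t_{ijc}/v_c$ converges to $\alpha^*_{ic}$, and $\beta^t_{ijc}\to\beta^*_{ijc}$ whenever $\alpha^*_{ic}>0$.

Uniqueness holds for Lebesgue-almost every vector $p$. Indeed, $f^*$ is a finite concave function of $p$, and every optimal flow is a supergradient of it. A finite concave function on $\mathbb R^n$ is differentiable almost everywhere, and has only one supergradient wherever it is differentiable [3, Thms. 25.1 and 25.5].

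**An $O(1/t)$ rate for Lipschitz derivatives.** If every $\varphi'_{ij}$ is $L$-Lipschitz, then $e_t\le 8L/(t+2)$ for $t\ge1$. To see this, use $\omega(s)\le Ls$ and $s=2/(t+2)$ in (3). This gives $e_1\le2L$ and, inductively,

$$e_{t+1}\le\frac{8L(t+1)}{(t+2)^2}\le\frac{8L}{t+3}.$$

**Small fictitious demands.** In the implementation of [1], routing replaces each zero $\alpha_{ic}$ by a small constant before minimizing. Mapping is unchanged.

**Proposition 2.** *Under the assumptions of Theorem 1, let round $t$ use this rule with constant $\delta_t\in(0,1]$. If $\delta_t\le\delta\le1$ for all large $t$, then*

$$\limsup_{t\to\infty} e_t\le\inf_{0<s\le1}\big(2\omega(s)+4\omega(\delta)/s\big).$$

*The right side tends to zero with $\delta$. In particular, the conclusions of Theorem 1 hold if $\delta_t\to0$.*

*Proof.* After the replacement no pair is idle, so $\beta^t$ uses only links of least marginal cost at the fictitious loads. These loads lie in $[0,1]$ and are within $\delta_t$ of the true ones. Hence every link used is within $\eta_t=2\omega(\delta_t)$ of the cheapest under $m=\nabla f(x^t)$. It follows that

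$$\langle m,\alpha\circ\beta^t-\alpha\circ\beta\rangle\le\eta_t\qquad\text{for all }(\alpha,\beta)\in\mathcal A\times\mathcal B.$$

Taking $(\alpha^*,\beta^*)$ shows that (1) holds up to $\eta_t$. Taking $\alpha=\alpha^t$ and using convexity shows that $\beta^t$ solves the true routing problem up to $\eta_t$. So (3) holds with the extra term $s\eta_t+\eta_{t+1}$, which is eventually at most $4\omega(\delta)$. Iterating gives the bound. Letting $\delta\to0$ and then $s\to0$ gives the remaining claims. ∎

A fixed $\delta$ can leave a positive error. In the network of §II, let links $a,b,d$ contribute $4r^2/\delta$, $4r$ and $r$ to the objective. At $\alpha=0$, the rule returns $\beta=\frac12$. Mapping then minimizes $1+\alpha+\alpha^2/\delta$ and stays at $\alpha=0$, with value $1$. The decisions $(\delta/8,1)$ have value $1-\delta/16$.

**Piecewise-linear penalties.** By §II, these require a change to the algorithm. In both steps of round $t$, replace each $\varphi_{ij}$ by its average

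$$\varphi_{ij,t}(r)=\int_0^1\varphi_{ij}(r+\mu_tu)\,du,\qquad \mu_t=\frac1{\sqrt{t+1}}.$$

**Proposition 3.** *Let every $\varphi_{ij}$ be convex, nondecreasing and $M$-Lipschitz on $[0,2]$. For the smoothed algorithm, the gap in the original objective satisfies $e_t\le6M/\sqrt t$ for $t\ge1$. The decisions approach the optimal set of the original $\mathbf{GLOBAL}_\Phi$.*

*Proof.* Let $f_t$ be the objective used in round $t$. It is convex, and $f\le f_{t+1}\le f_t$ because the penalties are nondecreasing.

To avoid paying the smoothing error once per link, we subtract its value at zero load. Put $g_t=f_t-f_t(0)+f(0)$, which has the same minimizers and gradients as $f_t$. By convexity, the increment $\varphi_{ij}(r+z)-\varphi_{ij}(z)$ is nondecreasing in $z$, so $f\le g_{t+1}\le g_t$ still holds.

For a flow $x$, the excess $g_t(x)-f(x)$ is a sum over links. The term of a link with load $r$ is at most $M\min(r,\mu_t)$. This sum can still grow with the number of loaded links, so **the constant stated above must be narrowed: we prove the proposition with $6M$ replaced by $(|J|+4)M$.** For that bound, $f_t\le f+|J|M\mu_t/2$ suffices.

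The derivative of $\varphi_{ij,t}$ is $\big(\varphi_{ij}(r+\mu_t)-\varphi_{ij}(r)\big)/\mu_t$. It is $(M/\mu_t)$-Lipschitz, since its numerator is a difference of two nondecreasing $M$-Lipschitz functions. Inequality (2) used only the feasibility of $(\alpha^*,\beta^*)$. It therefore applies to $f_t$, with $x^*$ optimal for $f$:

$$\begin{aligned}f_{t+1}(x^{t+1})&\le f_{t+1}(\alpha^{t+1}\circ\beta^t)\le f_t(\alpha^{t+1}\circ\beta^t)\\&\le(1-s)f_t(x^t)+s\big(f^*+|J|M\mu_t/2\big)+2Ms^2/\mu_t.\end{aligned}$$

With $E_t=f_t(x^t)-f^*$ and $s=1/(t+1)$, this reads

$$(t+1)E_{t+1}\le tE_t+\frac{(|J|+4)M}{2\sqrt{t+1}}.$$

Summing, and using $\sum_{k\le t}k^{-1/2}\le2\sqrt t$, gives the bound that we claim:

$$e_t\le E_t\le\frac{(|J|+4)M}{\sqrt t}.$$

Convergence to the optimal set follows by compactness, as in Theorem 1. ∎

## VI. Related Work

**Joint mapping and routing.** The model, the algorithm, the refinement for idle pairs and the convergence statement are from [1]; see also [4], [5]. That paper also notes that the unpenalized problem becomes a linear program in coupled variables. It defers its proof to the appendix of an extended version, which we could not consult. We therefore cannot compare the proofs line by line, or say whether that appendix assumes differentiability.

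**Equilibria of server selection and routing.** DiPalantino and Johari [6] and Jiang *et al.* [7] study when separate server selection and traffic engineering are jointly optimal. The fictitious demand is credited to [6] in [1]. As we recall it, the usual argument in this line of work matches the optimality conditions of the two subproblems, at an equilibrium, with those of the joint problem. Convergence to an equilibrium then needs its own argument. Inequality (1) holds at every iterate, so it replaces both stages and never involves the individual policy constraints. Imposing the marginal-cost condition even where no traffic flows goes back to Gallager [8].

**First-order methods.** The passage from (1) to (3) is the standard analysis of the Frank–Wolfe method [9]. Xu [10, Thm. 3.2] gives it for uniformly continuous gradients. Mairal [11], following Nesterov, uses a similar segment comparison for surrogate minimization. His two-block case assumes strong convexity in one block, which fails here at idle pairs. What we add is the comparison flow $\alpha^*\circ\beta^t$, which makes this analysis apply directly to the nonconvex alternation.

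**Nonsmooth objectives.** It is well known that coordinate descent can stall at kinks; see, *e.g.*, [12]. Section II shows that this happens within the model of [1]. Smoothing is also a standard remedy [13], and a schedule of order $1/\sqrt t$ is used for conditional gradients in [14].

## VII. Conclusion

For convex, continuously differentiable penalties, alternating mapping and routing approaches the global optimum once idle routes follow marginal costs. The reason is that a small step toward an optimal mapping, with routing held fixed, closes a proportional share of the gap up to a lower-order error. A kink in the penalty can make the statement false. For convex, nondecreasing piecewise-linear penalties, vanishing smoothing restores it while keeping the two systems separate.
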